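# Superpolylogarithmic Evaluation Lower Bounds for Deterministic Methods on Monotone Equations with Block-Tree Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for monotone equations are compared by the number of function evaluations they need on large sparse systems. We ask how small this number can be when the unknowns are coupled along a known tree. For every small $\varepsilon$, we construct a tree of degree four carrying $n\le\varepsilon^{-1/3}$ unknowns in blocks of size at most 25. To reach residual $\varepsilon$, every deterministic method needs more than $\exp\big(\gamma(\ln\frac1\varepsilon)^{1/3}(\ln\ln\frac1\varepsilon)^{-2/3}\big)$ evaluations on some $\varepsilon$-strongly monotone, 4-Lipschitz gradient map with this pattern and with a zero of norm at most $\sqrt n$. Here $\gamma>0$ is an absolute constant. When dimension and degree are unrestricted, we show that the worst-case residual after $N$ evaluations has the same order $1/N$ as for general Lipschitz monotone maps. This second bound holds for randomized methods and with two unknowns per equation.

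**Keywords.** Derivative-free method; Evaluation complexity; Lower bound; Nonlinear monotone equations; Sparse Jacobian.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a map that is accessible only through its values, and let $\Lambda\subseteq\mathbb R^n$ be closed and convex. Consider the problem

$$F(x)=0,\qquad x\in\Lambda. \tag{1.1}$$

**Definition 1.1.** The map $F$ is *$\mu$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\mu=0$. It is *$L$-Lipschitz* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$.

**Definition 1.2.** A *tree pattern of width $w$ and degree $\Delta$* is a tree of maximum degree at most $\Delta$, together with a partition of the unknowns into blocks $x_v$ of size at most $w$, one for each node. A map $F$ has this pattern if each block $F_v$ depends only on $x_v$ and on the blocks of the neighbours of $v$.

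**Definition 1.3.** A *deterministic method with $N$ evaluations* chooses points $x^1,\dots,x^{N+1}$ and outputs $\hat x=x^{N+1}$. The point $x^t$ may be any function of the pattern, the problem constants and $F(x^1),\dots,F(x^{t-1})$. A *randomized* method may also use a random seed independent of $F$.

Muhammad, Tammer, Awwal, Elster and Ma [1] combined the hyperplane projection of Solodov and Svaiter [2] with search directions built from inertial points. Their analysis gives no rate. They measure the benefit of inertia experimentally, using data profiles [3] that treat evaluations of $F$ as the dominant cost. Their ten test problems are diagonal, bidiagonal or tridiagonal, so all have tree patterns. It is natural to ask how far the evaluation count could fall if a method made full use of such structure.

Suppose that $F$ is monotone and $L$-Lipschitz and has a zero of norm at most $R$. Then $O(LR/\varepsilon)$ evaluations suffice to reach $\|F(x)\|\le\varepsilon$ [4], and this order is optimal for unstructured maps [5, 6]. The standard lower bounds do not apply to a known sparse pattern. Banded affine examples, such as that of Nesterov [7], are hard only for restricted methods. Indeed, the grouping technique of Curtis, Powell and Reid [8] recovers any affine map with a tree pattern from $w(\Delta+1)+1$ evaluations. The bounds for unrestricted or parallel methods [5, 9, 10, 11], including the recent bound for randomized methods on monotone problems in [12], use hidden directions that do not respect a fixed sparse pattern.

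The closest work known to us is that of Dong, Jiang, Lee, Padmanabhan and Ye [13]. They minimize a sum of Lipschitz convex terms in $d_i$ variables each, to relative accuracy $\varepsilon$, with $O(m\log(m/\varepsilon))$ queries to single terms, where $m=\sum_i d_i$. They also prove a lower bound of $\Omega(m\log(1/\varepsilon))$. For bounded $d_i$, both bounds correspond to the work of logarithmically many full evaluations. Diagonal monotone systems can also be solved with logarithmically many evaluations, by simultaneous bisection. This suggests the following question. *Can monotone equations with a tree pattern of bounded width and degree be solved with polylogarithmically many evaluations?*

In this paper, we show that the answer is negative for deterministic methods. It remains negative for gradients of strongly convex functions whose dimension and condition number are polynomial in $1/\varepsilon$. To our knowledge, no superlogarithmic lower bound has been published for this class. We also show that, for unrestricted dimension and degree, trees of width one already require order $LR/\varepsilon$ evaluations, even with randomization. Both constructions use branching, and we make no claim about tridiagonal systems themselves.

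Several ingredients are classical: resisting oracles [14], pointer chasing [15], error control by redundancy [16], comparison with a truncated oracle [9, 10], and size-biasing along a path of a tree [17]. The new ingredient is a convex routing device of bounded width. It lets one hard problem supply the input of another without multiplying their sensitivities to error.

Throughout, $\|\cdot\|$ is the Euclidean norm and $P_C$ is the projection onto a closed convex set $C$. Section 2 contains the main construction and its analysis. Section 3 proves the bound in unrestricted dimension and relates both results to the methods of [1]. Section 4 concludes the paper.

## 2. Tree-structured Equations and Their Complexity Analysis

Let $j,k\ge1$ be integers, and set

$$M:=2^j,\qquad h:=4j,\qquad q:=j(2h+1)+1.$$

We work under the following conditions, which are verified in the proof of Theorem 2.1.

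**Assumption 2.1.**

A. $M\ge64(2q)^k$.

B. $0<\varepsilon\le2^{-30kj^2}$.

In particular,

$$j\ge7,\qquad 2j\le M,\qquad qk\le q^k\le M/128. \tag{2.1}$$

Each leaf of our tree will hide one bit behind one of $M$ labels, and an evaluation can test only four labels per leaf. We double the number of necessary evaluations $k$ times, by letting the bits of some subproblems spell the labels of others.

**The tree.** For $0\le i\le j$, let $\mathcal A_i:=\{0,2^{-i},\dots,1-2^{-i}\}$. The $M$ elements of $\mathcal A_j$ are called *labels*. Define

$$\psi(c,\sigma):=(1,c,c^2,\sigma),\qquad \Psi(c,\sigma,a,d):=(1,c,c^2,\sigma,a,a^2,d).$$

The block of a node consists of one input *port* and possibly some output ports. A port is *short* (four unknowns) or *long* (seven unknowns). Each node $v$ has a finite list of vectors, called *rules*, that specify values for all its ports. The nonnegative combinations of these rules form a closed convex cone $C_v$.

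A *module of height $0$* is a single node, called a *leaf*. It has a short input port and the $2M$ rules $\psi(c,\sigma)$, where $c\in\mathcal A_j$ and $\sigma\in\{0,1\}$.

A *module of height $r\ge1$* consists of a rooted tree, called its *router*, with modules of height $r-1$ attached. The router has $j$ consecutive *stages* of $2h+2$ levels each. A node in stage $i$ has one rule for each

$$c\in\mathcal A_j,\qquad a\in\mathcal A_{i-1},\qquad \sigma,d,s\in\{0,1\}.$$

This rule has input $\Psi(c,\sigma,a,d)$ and the following outputs.

1. The first level consists of *choice nodes*. Each has one forward port, with value $\Psi(c,\sigma,a,s)$.
2. Next come $h$ levels of *branching nodes of type $0$* and $h$ levels of *branching nodes of type $1$*. Each has two forward ports, numbered $0$ and $1$. If $d$ equals the type, port $s$ has value $\Psi(c,\sigma,a,d)$ and the other port is zero. Otherwise both ports have this value.
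3. The last level consists of *recording nodes*. Each has one forward port, with value $\Psi(c,\sigma,a+2^{-i}d,0)$.

Choice and branching nodes also have a short *side port*, with value $\psi(c,s)$. There are two exceptions at the ends of the router. The input of its root is short, with value $\psi(c,\sigma)$, and serves as the input of the module. The forward port of a recording node in stage $j$ is short, with value $\psi(a+2^{-j}d,\sigma)$.

Every output port is *linked* to the input of its own child. For a long forward port, the child is a node of the next level. For a side port, it is a module of height $r-1$, called a *selector*. For a short forward port, it is a module of height $r-1$, called a *terminal*.

Our tree is a module $B_*$ of height $k$. It has width 25 and degree 4. A router has $2^{8j^2}$ terminals and at most $10j^22^{8j^2}$ nodes. Hence the number $n_r$ of unknowns in a module of height $r$ satisfies $n_0=4$ and

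$$2^{8j^2}n_{r-1}\le n_r\le80j^22^{8j^2}n_{r-1}\le2^{9j^2}n_{r-1}.$$

For $n:=n_k$, this gives

$$M^8\le n\le2^{10kj^2}\le\varepsilon^{-1/3}. \tag{2.2}$$

**The equations.** A *key* $\xi$ consists of a label $c(B_*)$, a bit $\sigma(B_*)$, and a bit $\sigma(S)$ for every selector $S$ of every height. It assigns a label and a bit to every module as follows.

- If $S$ is a selector of $B$, then $c(S):=c(B)$.
- If $B'$ is a terminal of $B$, then $\sigma(B'):=\sigma(B)$ and $c(B'):=\sum_{i=1}^j2^{-i}d_i$. Here $d_i$ is the bit of the selector at the choice node of stage $i$ on the way to $B'$.

Let $\mathcal U$ be a set of leaves. From each leaf $b\notin\mathcal U$, delete the rule $\psi(c(b),1-\sigma(b))$. Let $y\in\mathbb R^3$ denote the first three unknowns of the input of $B_*$, and let $z$ denote the fourth. With the resulting cones, define

$$g(x):=\frac12\sum_v\operatorname{dist}(x_v,C_v)^2+\frac12\sum_{\text{links}}\|x_{\rm out}-x_{\rm in}\|^2+\frac12\big\|y-\big(1,c(B_*),c(B_*)^2\big)\big\|^2, \tag{2.3}$$

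$$f(x):=g(x)+\frac\varepsilon2\|x\|^2,\qquad F=F_{\xi,\mathcal U}:=\nabla f. \tag{2.4}$$

**The resisting oracle.** For a leaf $b$ and $0\le r<k$, put $\beta_r=1$ if the module of height $r$ containing $b$ is a terminal, and $\beta_r=0$ if it is a selector. The *time* of $b$ is

$$t(b):=1+\sum_{r=0}^{k-1}\beta_r2^r\in\{1,\dots,2^k\}.$$

The time of a key bit $\sigma(B)$ is the largest time of a leaf in $B$. The label $c(B_*)$ has time $0$.

---

**Algorithm 1: Resisting Oracle**

**Input:** A key $\xi$ and a deterministic method with $N=2^k$ evaluations.

**Step 0:** Give every leaf all its rules. Set $\mathcal U:=\emptyset$ and $t:=1$.

**Step 1:** Receive $x^t$. Return $f(x^t)$ and $F(x^t)$, computed with the current cones.

**Step 2:** For every leaf $b$, project $x_b^t$ onto the cone of all $2M$ rules. Write the projection, by a fixed selection, as a nonnegative combination of at most four rules. *Mark* their labels at $b$ permanently.

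**Step 3:** For every leaf $b$ with $t(b)=t$, add $b$ to $\mathcal U$ if $c(b)$ is marked at $b$. Otherwise delete its rule $\psi(c(b),1-\sigma(b))$.

**Step 4:** If $t=N$, stop. Otherwise increase $t$ by one and go to Step 1.

---

Step 2 is possible by Carathéodory's theorem for cones in $\mathbb R^4$.

**Remark 2.1.** The definition of time has two consequences for a leaf $b$.

(i) The bit $\sigma(b)$ is a key bit of time $t(b)$. It is inherited from the smallest selector containing $b$, or from $B_*$ if there is none, and all digits $\beta_r$ below that module equal one.

(ii) If $t(b)=1$, then $c(b)=c(B_*)$. Otherwise, let $B'$ be the smallest terminal containing $b$, and let $B$ be its parent module. Then $c(b)=c(B')$, and the bits of all selectors of $B$ have time $t(b)-1$. Indeed, the digits of $b$ end in $10\cdots0$, while those of the latest leaves of these selectors have the same prefix and end in $01\cdots1$.

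**Lemma 2.1.** *Suppose that Assumption 2.1 holds. Every map $F_{\xi,\mathcal U}$ has the tree pattern above, is $\varepsilon$-strongly monotone and 4-Lipschitz, and has a zero $x^*$ with $\|x^*\|\le\sqrt n$. Moreover, $\|F(x)\|\le\varepsilon$ implies $g(x)\le n^{-2}$.*

*Proof.* The function $g$ is convex, and only linked nodes are coupled. The gradient of its first sum has blocks $x_v-P_{C_v}(x_v)$ and is 1-Lipschitz. Each unknown occurs in at most one of the remaining terms, so their gradient is 2-Lipschitz. This proves the claims about the pattern and the constants.

Next we construct a zero of $g$. Give $B_*$ the input $\psi(c(B_*),\sigma(B_*))$ and move down the tree, copying outputs across links. At a router node with nonzero input, use a rule with that input, taking $s=\sigma(S)$ if the node has a selector $S$. Set all nodes with zero input to zero. Every module $B$ then receives either zero or $\psi(c(B),\sigma(B))$. At a leaf, the latter rule is never deleted. We obtain $\bar x\in[0,1]^n$ with $g(\bar x)=0$.

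Thus the minimizer $x^*$ of $f$ satisfies $f(x^*)\le\varepsilon n/2$, which gives $\|x^*\|^2\le n$. If $\|F(x)\|\le\varepsilon$, strong convexity and (2.2) yield

$$g(x)\le f(x^*)+\frac{\|F(x)\|^2}{2\varepsilon}\le\varepsilon n\le n^{-2}. \qquad\square$$

To measure the size of $\mathcal U$, we introduce weights on the leaves. Fix a key. A *random route* in a module starts at the root of its router and follows forward ports to a terminal. In stage $i$, let $d_i$ be the bit of the selector at the choice node visited. At a branching node of type $d_i$, the route takes the port numbered by the bit of that node's selector. At a branching node of type $1-d_i$, it tosses a fair coin.

A route meets exactly $q$ submodules, namely $q-1$ selectors and one terminal. Starting with $B_k:=B_*$, draw a random route in $B_r$ and choose $B_{r-1}$ uniformly from its $q$ submodules. Let $\omega_\xi$ be the distribution of the resulting leaf $B_0$.

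The next lemma shows that an approximate solution reveals the bit of $B_*$.

**Lemma 2.2.** *Suppose that Assumption 2.1 holds and $\omega_\xi(\mathcal U)\le2^{k+2}/M$. If $\|F_{\xi,\mathcal U}(x)\|\le\varepsilon$, then the coordinate $z$ of $x$ satisfies $|z-\sigma(B_*)|<1/2$.*

*Proof.* Put $p_v:=P_{C_v}(x_v)$. By Lemma 2.1, each distance and norm in (2.3) is at most $\sqrt2/n$. Hence linked coordinates of $p$ differ by at most $5/n$. The first three input coordinates of $B_*$ are also within $5/n$ of their prescribed values.

Read the coordinates of a short port as $(1,c,c^2,\sigma)$ and those of a long port as $(1,c,c^2,\sigma,a,a^2,d)$. For a linear combination $\varphi$ of these monomials, let $[\varphi]$ be the same combination of the coordinates of $p$ at that port. We use only

$$[1],\quad[(c-c')^2],\quad[(a-a')^2],\quad[\sigma],\quad[1-\sigma],\quad[d],\quad[1-d],$$

with $c',a'\in[0,1]$. The last four are also written as indicators. For example, $[d\ne1]$ means $[1-d]$. Two facts will be used repeatedly.

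- Across a link, each of these quantities changes by at most $\eta:=20/n$, because its coefficients have absolute sum at most four.
- Within a node, a homogeneous linear inequality between them holds for $p_v$ whenever it holds for every rule.

In particular, all these quantities are nonnegative, and $[1]$ does not increase from the input of a node to any output. A route has $j(2h+2)\le2q$ nodes. Therefore, at every port,

$$[1]\le1+(2qk+1)\eta\le2.$$

At the input of a module $B$, define its mass, label error and wrong mass by

$$m(B):=[1],\qquad I(B):=[(c-c(B))^2],\qquad W(B):=[\sigma\ne\sigma(B)].$$

Consider a random route in $B$, with selectors $S$ and terminal $B'$. We claim that

$$I(S)\le I(B)+2q\eta, \tag{2.5}$$

$$W(B)\le\sum_SW(S)+W(B')+5q\eta, \tag{2.6}$$

$$\mathbb E\,I(B')\le M^{-3}+3q\eta. \tag{2.7}$$

Inequality (2.5) holds because $[(c-c(B))^2]$ does not increase within any node on the way to $S$.

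To prove (2.6), note first that $[\sigma=\sigma(B)]$ does not increase from the input of a node to a forward port. Hence

$$m(B')-W(B')\le m(B)-W(B)+2q\eta. \tag{2.8}$$

Define a quantity $G$ along the route. It is $[1]$ at inputs of choice nodes, at forward ports of recording nodes and at the input of $B'$. At the other ports of the route in stage $i$, it is $[d=d_i]$.

The quantity $G$ does not decrease within a recording node. At a node with selector $S$, consider a rule with $G=1$ at the input and $s=\sigma(S)$. It also has $G=1$ at the forward port taken by the route, for the following reasons.

- At a choice node, $s=d_i$.
- At a branching node of type $d_i$, the rule and the route use the same port.
- At a branching node of type $1-d_i$, the rule uses both ports.

Thus $G$ decreases within this node by at most the value of $[\sigma\ne\sigma(S)]$ at the side port, which is at most $W(S)+\eta$. Adding the link errors gives

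$$m(B')\ge m(B)-\sum_SW(S)-3q\eta.$$

Together with (2.8), this proves (2.6).

To prove (2.7), follow $[d\ne d_i]$ through the branching levels of stage $i$. It starts at a value of at most two and does not increase within a branching node. At a node of type $1-d_i$, a rule with $d\ne d_i$ uses exactly one forward port. The two forward values therefore add up to the input value, and the coin halves this value in expectation. There are $h$ such levels. Hence, at the input of the recording node,

$$\mathbb E\,[d\ne d_i]\le2^{1-h}+2h\eta. \tag{2.9}$$

Put $a_i:=\sum_{l\le i}2^{-l}d_l$. The quantity $[(a-a_0)^2]$ vanishes at the forward port of the root of the router. In stage $i$, the quantity $[(a-a_{i-1})^2]$ does not increase within the remaining choice and branching nodes. Every rule of the recording node satisfies

$$(a+2^{-i}d-a_i)^2\le(a-a_{i-1})^2+\mathbf 1_{\{d\ne d_i\}},$$

since $a+2^{-i}d$ and $a_i$ both lie in $[0,1]$. As $a_j=c(B')$, summing over the stages and using (2.9) gives

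$$\mathbb E\,I(B')\le j(2M^{-4}+2h\eta)+2q\eta\le M^{-3}+3q\eta.$$

This proves (2.7).

We now apply these inequalities to the random sequence $B_k,\dots,B_0$. By (2.6),

$$W(B_r)\le q\,\mathbb E\big(W(B_{r-1})\mid B_r\big)+5q\eta,$$

and so

$$W(B_*)\le q^k\big(\mathbb E\,W(B_0)+10\eta\big). \tag{2.10}$$

By (2.5) and (2.7), $\mathbb E\,I(B_{r-1})\le\max\{\mathbb E\,I(B_r),M^{-3}\}+3q\eta$. Since $I(B_*)\le\eta$, it follows that

$$\mathbb E\,I(B_0)\le M^{-3}+4qk\eta. \tag{2.11}$$

At a leaf $b\notin\mathcal U$, every remaining rule with $\sigma\ne\sigma(b)$ has $|c-c(b)|\ge1/M$. Thus $W(b)\le M^2I(b)$. At a leaf in $\mathcal U$, we have $W(b)\le2$. Combining these bounds with (2.10) and (2.11), and using Assumption 2.1, (2.1) and (2.2), we obtain

$$W(B_*)\le q^k\Big(\frac{2^{k+3}}M+\frac1M+4qkM^2\eta+10\eta\Big)\le\frac18+\frac1{128}+M^4\eta\le\frac14.$$

The coordinate $z$ of $p$ equals $W(B_*)$ if $\sigma(B_*)=0$, and $m(B_*)-W(B_*)$ otherwise. It is therefore within $1/4+\eta$ of $\sigma(B_*)$. Passing from $p$ to $x$ changes it by at most $\sqrt2/n$, which proves the lemma. $\square$

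**Remark 2.2.** A leaf can amplify a label error by a factor of $M^2$. If the errors of the selectors entered the label of a terminal undiminished, these factors would multiply from one time to the next. Estimate (2.7) prevents this, because its right-hand side does not involve the selectors. The branching levels of a stage form a $2^h\times2^h$ grid. The digit $0$ occupies one full row, while the digit $1$ occupies one cell in each row, so the two share only one cell.

**Lemma 2.3.** *Algorithm 1 has the following properties.*

(i) *All its answers agree with the final functions $f$ and $F_{\xi,\mathcal U}$.*

(ii) *For $1\le t\le N+1$, the point $x^t$ depends only on key entries of time at most $t-2$.*

(iii) *For a uniformly random key, $\mathbb E\,\omega_\xi(\mathcal U)\le4N/M$.*

*Proof.* (i) When $x^t$ is answered, the leaves with $t(b)<t$ already have their final cones. Suppose that a rule is later deleted at a leaf with $t(b)\ge t$. Its label is unmarked, so the projection of $x_b^t$ onto the full cone belongs to the smaller cone. It is therefore also the projection onto the smaller cone.

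(ii) The point $x^1$ does not depend on the key. The answer to $x^t$ is determined by $x^1,\dots,x^t$, by $c(B_*)$, and by the labels and bits of leaves of time at most $t-1$. By Remark 2.1 and induction, these depend only on key entries of time at most $t-1$. The same then holds for $x^{t+1}$.

(iii) Fix a leaf $b$. It suffices to prove

$$\mathbb E\big(\omega_\xi(b)\mathbf 1_{\{b\in\mathcal U\}}\big)\le\frac{4N}M\,\mathbb E\,\omega_\xi(b) \tag{2.12}$$

and to sum over $b$. The weight $\omega_\xi(b)$ is a product of transition probabilities, one for each module of positive height containing $b$. Each factor depends only on the bits of that module's own selectors.

If $t(b)=1$, then $c(b)=c(B_*)$ is uniform and independent of the weight and of the marks made by $x^1$. This gives (2.12).

Otherwise, take $B$ and $B'$ from Remark 2.1(ii). Condition on all key entries except the bits of the selectors of $B$. These bits have time $t(b)-1$. By (ii), the conditioning fixes the labels marked at $b$ up to time $t(b)$, and there are at most $4N$ of them. It also fixes all factors of $\omega_\xi(b)$ except the probability of passing from $B$ to $B'$.

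This probability is $1/q$ times a product over the $2hj$ branching nodes on the way to $B'$. A node of type $1-d_i$ in stage $i$ contributes $1/2$. A node of type $d_i$ contributes the indicator that its selector's bit points towards $B'$. Given $d_1,\dots,d_j$, the expectation of the transition probability is therefore $q^{-1}2^{-2hj}$, whatever these digits are. Since $c(b)=\sum_i2^{-i}d_i$ is uniform over the $M$ labels, (2.12) follows. $\square$

**Theorem 2.1.** *There are absolute constants $\gamma,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, some tree pattern of width 25 and degree 4 with $n\le\varepsilon^{-1/3}$ unknowns has the following property. For every deterministic method with at most*

$$\exp\left(\gamma\,\frac{(\ln(1/\varepsilon))^{1/3}}{(\ln\ln(1/\varepsilon))^{2/3}}\right) \tag{2.13}$$

*evaluations, there is an $\varepsilon$-strongly monotone, 4-Lipschitz map $F=\nabla f$ with this pattern whose zero has norm at most $\sqrt n$ and for which $\|F(\hat x)\|>\varepsilon$. This holds even if each evaluation also returns the value of $f$.*

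*Proof.* For large $k$, put $j=\lceil3k\log_2k\rceil$. Since $2q\le20j^2$,

$$\log_2\big(64(2q)^k\big)\le2k\log_2k+O(k\log\log k).$$

Thus Assumption 2.1A holds for all large $k$. Given a small $\varepsilon$, take the largest $k$ with $30kj^2\le\log_2(1/\varepsilon)$, so that Assumption 2.1B holds too. As $kj^2=O(k^3\log^2k)$, the number $N=2^k$ is at least (2.13) for a suitable $\gamma$. We may assume that the method uses exactly $N$ evaluations.

By Lemma 2.3(iii), there is a key for which Algorithm 1 gives $\omega_\xi(\mathcal U)\le2^{k+2}/M$. The bit $\sigma(B_*)$ has time $N$. By Lemma 2.3(ii), changing it alters none of $x^1,\dots,x^{N+1}$. It alters no label and no weight either, so it leaves $\mathcal U$ and $\omega_\xi(\mathcal U)$ unchanged.

Choose this bit at distance at least $1/2$ from the coordinate $z$ of $\hat x$. By Lemma 2.3(i), the method outputs $\hat x$ when applied to $F_{\xi,\mathcal U}$. Lemma 2.2 gives $\|F_{\xi,\mathcal U}(\hat x)\|>\varepsilon$. The remaining assertions follow from Lemma 2.1 and (2.2). $\square$

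**Remark 2.3.** In Theorem 2.1, the quantities $n$, $L/\mu$ and $LR/\varepsilon$ are all bounded by powers of $1/\varepsilon$. The bound (2.13) grows faster than every power of $\ln(1/\varepsilon)$. Hence no deterministic method has an evaluation bound on this class that is polynomial in the logarithms of these three quantities.

## 3. Dimension-free Bounds and Comparisons

In this section, we allow the dimension and the degree to grow freely. The exact order of the complexity can then be determined.

### 3.1. Two unknowns per equation

As in Problems 3.1 and 3.9 of [1], each equation below involves its own unknown and at most one predecessor.

**Theorem 3.1.** *Let $N\ge1$ and $L,R>0$. There are a rooted tree, whose size and degree depend on $N$, and a distribution on finitely many monotone $L$-Lipschitz maps with the following properties. Each scalar component $F_v$ depends only on $x_v$ and on the unknown at the parent of $v$. Each map has a unique zero, which is nonnegative and has norm at most $R$. Every randomized method with $N$ evaluations satisfies*

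$$\mathbb P\left(\|F(\hat x)\|\ge\frac{LR}{4(N+2)}\right)\ge\frac34.$$

*Proof.* Put $D:=N+1$, $K:=16D^2$, $\beta:=8D$ and $\rho:=1-2/\beta$. By scaling, we may take $L=2$ and $R=\sqrt{D+1}$.

Use the tree of depth $D$ in which every internal node has $\beta^{2K}$ children. For each $e\in\{1,\dots,K\}$, fix a partition of these children into groups of size $\beta^{2e}$. We draw a table with independent entries $(v,l)$, where $v$ is an internal node and $0\le l\le KD$. An entry consists of a uniform exponent $e$ and a uniform group of the corresponding partition. Let $u_{v,l}$ be the unit vector on the children of $v$ that equals $\beta^{-e}$ on this group and zero elsewhere.

For $0\le t\le D$, define

$$\tau_{t,l}:=\rho^t\beta^{-l},\qquad\theta_{t,l}(s):=\max\{0,\ \rho\tau_{t,l}-|s-\tau_{t,l}|\}.$$

The function $\theta_{t,l}$ is positive exactly on

$$J_{t,l}:=\big(2\tau_{t,l}/\beta,\ (2-2/\beta)\tau_{t,l}\big).$$

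For fixed $t$, these intervals are disjoint. Let $\Phi(x)$ equal $1$ at the root, and let it equal $\sum_l\theta_{t,l}(x_v)u_{v,l}$ on the children of a node $v$ of depth $t$. By disjointness, each layer of $\Phi(x)$ is a 1-Lipschitz function of the preceding layer of $x$. Hence $F(x):=x-\Phi(x)$ is monotone and 2-Lipschitz.

Its zero $x^*$ is found by substitution from the root. If $x_v^*=\tau_{t,l}$, the children in the group of entry $(v,l)$ have value $\tau_{t+1,l+e}$. All other children, including those of nodes with value zero, have value zero. Layer $t$ has norm $\rho^t$, so $\|x^*\|\le R$.

Call a leaf $v$ *found* if $x_v^*=\tau_{D,l}$ and $\hat x_v\in J_{D,l}$ for some $l$. Put

$$Z:=\rho^{-2D}\sum_{v\text{ found}}(x_v^*)^2.$$

We show that $\mathbb EZ\le1/16$. Fix a leaf $v$ with path $v_0,\dots,v_D$ from the root. For $\mathbf e\in\{1,\dots,K\}^D$, put $l_t:=e_1+\dots+e_t$. Let $E_{v,\mathbf e}$ be the event that, for each $t<D$, entry $(v_t,l_t)$ has exponent $e_{t+1}$ and the group containing $v_{t+1}$. These events partition $\{x_v^*\ne0\}$. On $E_{v,\mathbf e}$, we have $\rho^{-2D}(x_v^*)^2=\beta^{-2l_D}$, while

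$$\mathbb P(E_{v,\mathbf e})=K^{-D}\beta^{2l_D-2KD}.$$

Therefore $\mathbb EZ$ is the uniform average over $v$ and $\mathbf e$ of $\mathbb P(\hat x_v\in J_{D,l_D}\mid E_{v,\mathbf e})$.

Conditioning on $E_{v,\mathbf e}$ amounts to overwriting the $D$ entries $(v_t,l_t)$ in an independent table. Keep $v$ fixed and take $\mathbf e$ uniform. Consider an auxiliary run in which the $r$th answer uses only the overwritten entries with $t<r$, and the original entries elsewhere. Its $r$th point $\tilde x^r$ depends on $\mathbf e$ only through $e_1,\dots,e_{r-1}$. Thus

$$\mathbb P\big(\tilde x^r_{v_t}\in J_{t,l_t}\big)\le1/K,\qquad1\le r\le t\le D.$$

If none of these events occurs, the auxiliary and true runs agree by induction, and $\hat x_v=\tilde x_v^D\notin J_{D,l_D}$. Hence $\mathbb EZ\le D^2/K=1/16$.

By Markov's inequality, $Z\le1/4$ with probability at least $3/4$. A leaf that is not found satisfies $|\hat x_v-x_v^*|\ge\rho x_v^*$. Since $\rho^D\ge3/4$ and $\rho\ge7/8$, the error in the last layer then has norm at least

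$$\rho^{D+1}\sqrt{1-Z}\ge\frac78\cdot\frac34\cdot\frac{\sqrt3}2>\frac12.$$

The norm of the error in a layer exceeds that in the preceding layer by at most the norm of the residual in that layer. Summing over the layers gives $\sqrt{D+1}\,\|F(\hat x)\|\ge1/2$, which is the required bound. $\square$

### 3.2. Comparisons

For a monotone $L$-Lipschitz map with a zero $x^*$, the fast extragradient method satisfies $\|F(x_i)\|\le2L\|x_0-x^*\|/i$ after at most $2i$ evaluations [4, Theorem 4.1]. For $N\ge2$, the best residual that can be guaranteed over all tree patterns of width one therefore lies between

$$\frac{LR}{4(N+2)}\qquad\text{and}\qquad\frac{2LR}{\lfloor N/2\rfloor}.$$

Nonlinearity is essential in both theorems. An affine map with the dependence structure of Theorem 3.1 is determined by three evaluations, taken at zero and at the indicator vectors of the even and odd layers. An affine map with the pattern of Theorem 2.1 is determined by 126 evaluations.

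The algorithms of [1] fall under Definition 1.3 once evaluations at iterates, inertial points and line-search points are counted. Theorem 3.1 applies to their projection algorithms CGAIS and SAIS with $\Lambda=\mathbb R^n_+$, including runs from random starting points. Theorem 2.1 applies with $\Lambda=\mathbb R^n$ and deterministic starting points. Because it allows values of $f$, it also covers their minimization algorithm MCGAIS. Both bounds persist under any deterministic change of the inertial parameters, search directions or line search, including the use of finite-difference Jacobians.

## 4. The Conclusion

We proved that deterministic methods cannot solve Lipschitz strongly monotone equations on trees of width 25 and degree 4 with polylogarithmically many evaluations. This holds even for gradient maps whose dimension and condition number are polynomial in the inverse accuracy. With unrestricted dimension and degree, trees of width one have the same order of complexity as general Lipschitz monotone equations, also for randomized methods. We have not proved an upper bound matching (2.13). The proof of Theorem 2.1 also does not extend to randomized methods, because its exceptional set of leaves depends on the points queried.
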